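\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{mydef}{Definition}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Llin}{L_{\rm lin}}
\newcommand{\Lad}{L_{\rm ad}}

\title{The exact cost of Laplace inversion for multivariate birth processes and stochastic compartmental models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of a discretely observed compartmental model can be computed by counting its transitions with a multivariate birth process, evaluating the Laplace transform of that process at $L$ points, and inverting numerically. The cost is proportional to $L$, which has so far been chosen empirically. We ask how large $L$ must be if the answer is to be accurate whatever the rates. For $n$ events between observations and error $\eps$, with $\log n\ll\log(1/\eps)\ll n$, we prove that the smallest possible number is
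\[
L\sim\frac{\log(1+\sqrt2)}{\pi}\sqrt{\frac{n\log(1/\eps)}{2}}.
\]
One linear rule attains this for every birth process in every dimension. No deterministic method, however adaptive or nonlinear, does better, even for a single transition probability of a bivariate process. Among linear rules, the susceptible-infectious-removed (SIR) model is already a worst case. We also give an explicit rule whose size has the optimal order for all $n$ and $\eps$, and derive rate-free error bounds for gradients and posterior distributions.
\end{abstract}

\section{Introduction}

Surveillance of an epidemic usually yields compartment counts at a few dates. The likelihood of such data under a Markov model is a product of transition probabilities, which rarely have a closed form. \citet{ho2018} compute them by recording how many transitions of each type have occurred. These counts form a multivariate birth process, and the Laplace transforms of its transition probabilities follow from one sweep through a lattice. A Fourier series \citep{abate1992}, accelerated by the method of \citet{levin1973}, then recovers the probabilities.

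The resulting complexity is $L$ times the size of the lattice, where $L$ is the number of sweeps. Ho et al.\ report values of $L$ between $100$ and $1000$, but do not bound it. It is not clear that a bound free of the rates exists, since these may differ by many orders of magnitude and the generator is far from normal. Such a bound is what inference calls for, because an optimizer or a sampler varies the rates while the data stay fixed.

In this paper, we find the smallest possible $L$, including its leading constant. It depends only on the tolerance and on the number of events, which for the SIR model can be read from the data. The optimal rule places its nodes unevenly along a curve that bends into the left half-plane. The matching lower bound covers every deterministic way of choosing nodes and combining transform values, including Levin acceleration.

Section \ref{sec:setup} states the problem and reviews earlier work. Section \ref{sec:main} proves the sharp law and gives an explicit rule for finite $n$. Section \ref{sec:epi} applies these results to epidemic models, and Section \ref{sec:stat} treats gradients and posterior distributions.

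\section{Laplace inversion for birth processes}\label{sec:setup}

\subsection{Notation and definition}

A $d$-dimensional birth process $\mb X(t)$ starts at $\mb0\in\mathbb N^d$ and jumps from $\mb x$ to $\mb x+\mb e_k$ at rate $\lambda^{(k)}_{\mb x}\ge0$. Write $q_{\mb x}=\sum_k\lambda^{(k)}_{\mb x}$, $|\mb x|=\sum_kx_k$ and $P_{\mb0\mb x}(t)=\Pr\{\mb X(t)=\mb x\}$. For $n\ge1$, the vector $\mb P(t)=(P_{\mb0\mb x}(t))_{|\mb x|\le n}$ solves a finite triangular linear system. It is therefore an entire function of $t$, and no condition against explosion is needed. Its Laplace transform $\mb f(s)=(f_{\mb0\mb x}(s))_{|\mb x|\le n}$ is rational, has its poles in $(-\infty,0]$, and satisfies
\begin{equation}\label{eq:rec}
(s+q_{\mb x})f_{\mb0\mb x}(s)=1_{\{\mb x=\mb0\}}+\sum_{k:\,x_k>0}\lambda^{(k)}_{\mb x-\mb e_k}f_{\mb0,\mb x-\mb e_k}(s).
\end{equation}
This is the recursion of \citet{ho2018}. We count one run of it, at a point of $\mathbb S=\mathbb C\setminus(-\infty,0]$, as one evaluation. By rescaling the rates we may take $t=1$. Arithmetic is exact, and $\ell=\log(1/\eps)$ throughout.

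\begin{mydef}
A \emph{rule} of size $L$ consists of nodes $s_j\in\mathbb S$ and weights $w_j\in\mathbb C$, and returns $\widehat{\mb P}=\re\sum_{j=1}^Lw_j\mb f(s_j)$. Let $\Llin(n,\eps)$ be the smallest size of a rule such that $\|\widehat{\mb P}-\mb P(1)\|_1\le\eps$ for every birth process of every dimension.
\end{mydef}

\begin{mydef}
A \emph{procedure} is given a state $\mb B$ and learns about the process only through values $f_{\mb0\mb B}(s_j)$. Each node $s_j\in\mathbb S$ may depend on the earlier values, and the output is an arbitrary function of all the values. Let $\Lad(n,\eps)$ be the smallest $L$ such that some procedure, using at most $L$ evaluations, returns $P_{\mb0\mb B}(1)$ within $\eps$ for every bivariate birth process and every $|\mb B|\le n$.
\end{mydef}

The second task is easier and allows more methods, so $\Lad\le\Llin$.

\subsection{Limitations of current approaches}

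The main competitor to Laplace inversion is uniformization. \citet{sherlock2021} applies it to the same lattice and obtains rigorous error control. The number of sweeps is of order $\max_{\mb x}q_{\mb x}$, so it is unbounded over the parameter space.

Rules in our sense are those of \citet{abate2006}. \citet{deniskin2025} bound their error through rational approximation of the exponential on the numerical range of the generator. That set also grows with the rates.

Bounds that do not involve the size of the rates are classical for symmetric generators, where the problem is to approximate $e^{-\lambda}$ on a half-line \citep{cody1969,gonchar1989}. They extend to sectorial generators through contour integrals \citep{talbot1979,lopez2004,weideman2007}, and \citet{xue2026} obtain sharp rates for approximants with a repeated pole on a fixed sector. Birth processes have real spectrum, but the sector on which their resolvents are controlled deteriorates as $n$ grows. Sector methods can be combined with Lemma \ref{lem:growth} below to give upper bounds. They do not identify the optimal constant, and scalar lower bounds on the spectrum cannot detect any dependence on $n$.

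The scale $\sqrt n$ is suggested by the theorem of \citet{aldous1987} that a passage time through $n$ exponential phases has coefficient of variation at least $n^{-1/2}$. We know of no earlier determination of $\Llin$ or $\Lad$.

\section{Counting transform evaluations}\label{sec:main}

Our main result concerns the regime
\begin{equation}\label{eq:regime}
n\to\infty,\qquad \ell/\log n\to\infty,\qquad \ell/n\to0 .
\end{equation}
In it, every fixed power of $n$ is $e^{o(\ell)}$, and $\ell\ll\sqrt{n\ell}\ll n$.

\begin{thm}\label{thm:main}
Let $c_*=\log(1+\sqrt2)/(\pi\sqrt2)=0.198\ldots$ Under \eqref{eq:regime},
\[
\Lad(n,\eps)\sim\Llin(n,\eps)\sim c_*\sqrt{n\ell}.
\]
\end{thm}

This is the combination of Theorems \ref{thm:upper} and \ref{thm:lower} below.

\subsection{Growth in the complex plane}

Let $\Delta(s)$ be the distance from $s$ to $(-\infty,0]$. It equals $|s|$ if $\re s\ge0$ and $|\im s|$ otherwise.

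\begin{lemma}\label{lem:growth}
For every birth process, $\re\tau>0$ and $s\in\mathbb S$,
\[
\|\mb P(\tau)\|_1\le\Big(\frac{|\tau|}{\re\tau}\Big)^n,\qquad
\|\mb f(s)\|_1\le\frac{n+1}{\Delta(s)}\Big(\frac{|s|}{\Delta(s)}\Big)^n .
\]
\end{lemma}

\begin{proof}
Take a lattice path from $\mb0$ with $k\le n$ steps, step rates $r_0,\dots,r_{k-1}>0$ and total rates $q_0,\dots,q_k$ at its states. Its contribution to $\mb P(\tau)$ is
\begin{equation}\label{eq:path}
\tau^k\prod_{i<k}r_i\int e^{-\tau\sum_iq_iv_i}\,dv,
\end{equation}
where the integral is over the simplex $v_i\ge0$, $v_0+\dots+v_k=1$. The modulus of \eqref{eq:path} is at most $(|\tau|/\re\tau)^k$ times its value at $\re\tau$. Summing gives the first bound.

The contribution of the path to $\mb f(s)$ is
\[
\prod_{i<k}\frac{r_i}{q_i}\cdot\prod_{i<k}\frac{q_i}{s+q_i}\cdot\frac1{s+q_k}.
\]
The first product sums to at most one over paths with $k$ steps. For $q\ge0$, both $\Delta(s)$ and $q\Delta(s)/|s|$ are at most $|s+q|$. This gives the second bound.
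\end{proof}

\subsection{An optimal rule}

As in \citet{talbot1979}, we apply the trapezoidal rule after a change of variable. The spacing of the nodes and the shape of the contour are both dictated by Lemma \ref{lem:growth}.

\begin{thm}\label{thm:upper}
Under \eqref{eq:regime}, $\Llin(n,\eps)\le(c_*+o(1))\sqrt{n\ell}$.
\end{thm}

\begin{proof}
\emph{The change of variable.} On $[-1,1]$, let $\nu_0(\eta)=\min\{1,\sqrt{\eta^{-2}-1}\}$, with $\nu_0(0)=1$. Exchanging the axes,
\[
\int_0^1\nu_0(\eta)\,d\eta=\int_0^1\frac{d\nu}{\sqrt{1+\nu^2}}=\log(1+\sqrt2).
\]
Fix $0<\delta<1/4$ and an even real polynomial $\nu$ with $\nu_0+\delta\le\nu\le\nu_0+2\delta$ on $[-1,1]$. Define the polynomials $\Theta(\eta)=\int_0^\eta\nu$ and $b(\eta)=1-\eta^2(1+\nu(\eta))^2$. Put $\Omega=\sqrt{2n\ell}$ and
\[
\Psi(s)=i\Omega\,\Theta\Big(\frac{s-1}{i\Omega}\Big)-\ell\,b\Big(\frac{s-1}{i\Omega}\Big).
\]
This polynomial is real on the real axis. We use coordinates $s=1+\ell\alpha+i\Omega\eta$ on the rectangle $|\alpha|\le2/\delta$, $|\eta|\le1$. Since $\ell/\Omega\to0$, Taylor expansion gives, uniformly there,
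\begin{equation}\label{eq:psi}
\Psi(s)=i\Omega\,\Theta(\eta)+\ell V+o(\ell),\qquad \Psi'(s)=\nu(\eta)+o(1),\qquad V:=\alpha\nu(\eta)-b(\eta).
\end{equation}
For large $n$ we have $\re\Psi'>0$ on this convex set, so $\Psi$ is injective on it.

\emph{The domain.} Set
\[
\alpha_-(\eta)=-2\eta^2(1+\nu),\qquad
\alpha_+(\eta)=\begin{cases}2/\delta,&|\eta|\le1/\sqrt2,\\-2\eta^2(1-\nu),&|\eta|>1/\sqrt2.\end{cases}
\]
Let $K$ be the largest integer with $(2K+1)\pi\le\Omega\Theta(1)-\ell$. By \eqref{eq:psi}, the level set $\im\Psi=(2K+1)\pi$ is a graph $\eta=\eta(\alpha)=1-o(1)$ of slope $o(1)$. Hence
\[
\mc D=\{\alpha_-(\eta)\le\alpha\le\alpha_+(\eta),\ |\im\Psi|\le(2K+1)\pi\}
\]
is symmetric about the real axis and is bounded by a piecewise smooth Jordan curve of length $O(\Omega)$.

On $\mc D$ we have $\re s\ge1-3(\im s)^2/n$, so $\Delta(s)\ge1/2$. If $\re s<0$, then $|\re s|\le\ell|\alpha|$ and
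\[
(|s|/\Delta(s))^n\le\exp\{n\ell^2\alpha^2/(2\Omega^2\eta^2)\}=\exp\{\ell\alpha^2/(4\eta^2)\}.
\]
Lemma \ref{lem:growth} therefore gives, on $\mc D$,
\begin{equation}\label{eq:U}
\|e^s\mb f(s)\|_1\le2e(n+1)e^{\ell U},\qquad
U:=\begin{cases}\alpha,&\alpha\ge0,\\ \alpha+\alpha^2/(4\eta^2),&\alpha<0.\end{cases}
\end{equation}
We now check each part of the boundary.
\begin{enumerate}
\item On the left side, $U=\eta^2(\nu^2-1)$ and $V=\eta^2(1-\nu^2)-1$. Thus $V\le-\delta^2$ and $U+V=-1$.
\item On the right side with $|\eta|\le1/\sqrt2$, we have $\nu\ge1+\delta$ and $b\le1$. Thus $V\ge1$ and $U-V=(1-\nu)2/\delta+b\le-1$.
\item On the horizontal parts of the right side, at $|\eta|=1/\sqrt2$, we have $\alpha\ge0$, $\nu\ge1$ and $b\le-1$. Again $V\ge1$ and $U-V\le-1$.
\item On the rest of the right side, $\eta^2(1+\nu^2)\ge1$, $U\le\eta^2(\nu^2-1)$ and $V=\eta^2(1+3\nu^2)-1$. Thus $V\ge\delta^2$ and $U-V\le1-2\eta^2(1+\nu^2)\le-1$.
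\item On the top and bottom, $|\alpha+2\eta^2|\le2\eta^2\nu$ and $\nu\le2\delta+o(1)$. Thus $U\le\eta^2(\nu^2-1)\le-1+4\delta^2+o(1)$.
\end{enumerate}

\emph{The rule.} Let $h=1/(1-e^{\Psi})$. Its poles in $\mc D$ are simple and interior. They are points $s_k$ with $\Psi(s_k)=2\pi ik$ and $|k|\le K$, at most one for each $k$. By the residue theorem,
\[
\widehat{\mb P}:=\sum_k\frac{e^{s_k}}{\Psi'(s_k)}\mb f(s_k)=\frac1{2\pi i}\oint_{\partial\mc D}e^s\mb f(s)h(s)\,ds,
\]
where the boundary is traversed clockwise. The terms $k$ and $-k$ are conjugate, so this is a rule of size at most
\[
K+1\le\frac{\sqrt{2n\ell}}{2\pi}\{\log(1+\sqrt2)+2\delta\}+1.
\]

Let $s_*$ be the upper left corner of $\mc D$. For large $n$, $\re s_*\le-\ell$. The exact value $\mb P(1)$ is the integral of $e^s\mb f(s)/(2\pi i)$ up the contour formed by the left side of $\mc D$ and the rays $\{us_*\}$ and $\{u\bar s_*\}$, $u\ge1$. The error thus splits into four kinds of terms.

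On the left side the integrand is $e^s\mb f(1-h)$, with $|1-h|\le2e^{\re\Psi}$. On the right side it is $e^s\mb fh$, with $|h|\le2e^{-\re\Psi}$. By items 1--4, both are at most $e^{-\ell+o(\ell)}$. On the top and bottom $e^\Psi<0$, so $0<h<1$ and item 5 applies. On the rays $|s|/\Delta(s)$ is constant, so the integrand is at most the bound \eqref{eq:U} at $s_*$ times $e^{-(u-1)\ell}$. Altogether,
\[
\|\widehat{\mb P}-\mb P(1)\|_1\le\exp\{-(1-4\delta^2)\ell+o(\ell)\},
\]
uniformly over birth processes. Apply this with $\ell/(1-5\delta^2)$ in place of $\ell$, and let $\delta\to0$.
\end{proof}

\subsection{A lower bound for all procedures}

We show that an accurate procedure forces a certain kernel to be close to one of rank $2L+1$, and then that this rank must be large. The first step adapts the adversary argument of information-based complexity \citep{traub1988}. The second is related to Hankel lower bounds for delay systems \citep{glover1990} and to time-frequency dimension counting \citep{landau1967}.

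For an integer $m\ge2$, let $g_\lambda(\tau)=\lambda^m\tau^{m-1}e^{-\lambda\tau}/\Gamma(m)$ be the Erlang density. On complex $L^2(0,\infty)$, define an operator and a bilinear form by
\[
(\mc Gc)(\tau)=\int_0^\infty c(\lambda)g_\lambda(\tau)\frac{d\lambda}{\lambda},\qquad
\mc A(\phi,\psi)=\int_0^1ne^{-nv}\int_0^{1-v}\phi(\tau)\psi(1-v-\tau)\,d\tau\,dv .
\]
By the Cauchy--Schwarz inequality, $|\mc A(\phi,\psi)|\le\|\phi\|\,\|\psi\|$. Appendix \ref{app} shows that $\mc G$ is bounded and proves the following.

\begin{lemma}\label{lem:rank}
Assume \eqref{eq:regime} and $m\sim n/2$. Let $\mc R$ be a bilinear form on $L^2(0,\infty)$ such that, uniformly in $c$ and $c'$,
\begin{equation}\label{eq:approx}
|\mc A(\mc Gc,\mc Gc')-\mc R(c,c')|\le e^{-\ell+o(\ell)}\|c\|\,\|c'\| .
\end{equation}
Then $\operatorname{rank}\mc R\ge(2c_*-o(1))\sqrt{n\ell}$.
\end{lemma}

\begin{thm}\label{thm:lower}
Under \eqref{eq:regime}, $\Lad(n,\eps)\ge(c_*-o(1))\sqrt{n\ell}$.
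\end{thm}

\begin{proof}
Take a procedure that uses $L=\Lad(n,\eps)$ evaluations. Theorem \ref{thm:upper} gives $L=o(n)$. Put
\[
J=2L+2,\qquad m=\lfloor(n-4J-1)/2\rfloor\sim n/2,\qquad \mb B=(2m+2,\,4J-1),
\]
so that $|\mb B|\le n$. Define
\[
H(\lambda,\mu)=\iint_{\tau+\sigma\le1}g_\lambda(\tau)g_\mu(\sigma)e^{-n(1-\tau-\sigma)}\,d\tau\,d\sigma .
\]

\emph{A family of processes.} Fix positive numbers $\lambda_1,\dots,\lambda_J$, $\mu_1,\dots,\mu_J$ and $\kappa$. Let $\Pi=\theta\,ab^T+(1-\theta)a'b'^T$, where $\theta\in[0,1]$ and $a,b,a',b'$ are probability vectors in $\mathbb R^J$. We build a bivariate birth process in which every state other than $\mb B$ that is visited in columns $0$, $m+1$ and $2m+2$, up to row $4J-1$, has total rate $\kappa$.
\begin{itemize}
\item In column $0$ the process moves up. It turns right in row $i-1$ with probability $\theta a_i$, and in row $2J+i-1$ with probability $(1-\theta)a_i'$.
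\item In columns $1,\dots,m$ of these two rows it moves right at rate $\lambda_i$.
\item In column $m+1$ it moves up. If it arrived below row $J$, it turns right in row $J+j-1$ with probability $b_j$. Otherwise it turns right in row $3J+j-1$ with probability $b_j'$.
\item In columns $m+2,\dots,2m+1$ of these two rows it moves right at rate $\mu_j$.
\item In column $2m+2$ it moves up to $\mb B$, which it leaves at rate $n$.
\end{itemize}
The two cases in column $m+1$ occupy disjoint rows, so these choices can be made with state-dependent jump probabilities. All other rates are zero. Every path to $\mb B$ has exactly $4J+1$ steps at rate $\kappa$. Hence
\[
f_{\mb0\mb B}(s)=\frac1{s+n}\Big(\frac\kappa{s+\kappa}\Big)^{4J+1}\sum_{i,j}\Pi_{ij}\Big(\frac{\lambda_i}{s+\lambda_i}\Big)^m\Big(\frac{\mu_j}{s+\mu_j}\Big)^m ,
\]
and $P_{\mb0\mb B}(1)=\sum_{ij}\Pi_{ij}H^\kappa_{ij}$, where $H^\kappa_{ij}\to H(\lambda_i,\mu_j)$ as $\kappa\to\infty$.

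\emph{Every $J\times J$ section of $H$ is nearly singular.} Run the procedure on the matrix $\Pi^0$ with all entries $J^{-2}$, and record its nodes $s_l$. Choose a unit vector $z\in\mathbb R^J$ with
\[
\sum_iz_i=0,\qquad \sum_iz_i\Big(\frac{\lambda_i}{s_l+\lambda_i}\Big)^m=0\quad\text{for all }l .
\]
This is possible because there are at most $2L+1<J$ real equations. For each $j$, the matrix
\[
\Pi^0+J^{-2}z\mb e_j^T=\frac1J\cdot\frac{\mb1+z}{J}\,\mb e_j^T+\frac{J-1}{J}\cdot\frac{\mb1}{J}\Big(\frac{\mb1-\mb e_j}{J-1}\Big)^T
\]
belongs to our family, and it has the same transform values as $\Pi^0$ at every $s_l$. The procedure therefore selects the same nodes and returns the same answer. It follows that $|\sum_iz_iH^\kappa_{ij}|\le2\eps J^2$ for each $j$. Letting $\kappa\to\infty$, we find that every matrix $[H(\lambda_i,\mu_j)]_{i,j\le J}$ has least singular value at most $2\eps J^{5/2}$.

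\emph{A low-rank approximation.} We use the maximal-volume argument of \citet{goreinov2001}. Let $r\le J-1$ be the largest order below $J$ for which the bounded kernel $H$ has a nonzero minor. Choose an $r\times r$ section $C=[H(\lambda_i,\mu_j)]$ whose determinant has at least half the largest possible modulus (that is, half the supremum). Set
\[
H_0(\lambda,\mu)=[H(\lambda,\mu_j)]_j^T\,C^{-1}\,[H(\lambda_i,\mu)]_i .
\]
Border $C$ with the row $\lambda$ and the column $\mu$ to obtain $C_+$. Then $\det C_+=E\det C$, where $E=(H-H_0)(\lambda,\mu)$. If $E\ne0$, then $r=J-1$, and Cramer's rule bounds every entry of $C_+^{-1}$ by $2/|E|$. Therefore $(2\eps J^{5/2})^{-1}\le\|C_+^{-1}\|\le2J/|E|$. In all cases, $|H-H_0|\le4J^{7/2}\eps$.

Now define
\[
\mc R(c,c')=n\iint_{[1,\infty)^2}H_0(\lambda,\mu)\,c(\lambda)c'(\mu)\,\frac{d\lambda\,d\mu}{\lambda\mu},
\]
which has rank at most $2L+1$. The same integral over $(0,\infty)^2$, with $H$ in place of $H_0$, equals $\mc A(\mc Gc,\mc Gc')$. Outside $[1,\infty)^2$ we use
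\[
0\le H(\lambda,\mu)\le\min\{1,\lambda^m/m!\}\,\min\{1,\mu^m/m!\}.
\]
The Cauchy--Schwarz inequality then bounds the left side of \eqref{eq:approx} by $n(4J^{7/2}\eps+2/m!)\|c\|\,\|c'\|$. Under \eqref{eq:regime} this factor is $e^{-\ell+o(\ell)}$. Lemma \ref{lem:rank} gives $2L+1\ge(2c_*-o(1))\sqrt{n\ell}$.
\end{proof}

\subsection{An explicit rule}

The rule of Theorem \ref{thm:upper} is asymptotic. For finite $n$ we keep the nodes used by \citet{ho2018} and replace Levin acceleration with fixed weights, a variant of Euler summation \citep{abate1995}. For $M\ge5$, put
\[
R=\sqrt{(n+1)M},\qquad K_1=\lceil9R/5\rceil,\qquad K_2=\lceil3M\rceil,\qquad K_3=\lceil R/5\rceil .
\]
Let $K$ be the sum of $K_1$, a Binomial$(K_2,1/2)$ variable and an independent uniform variable on $\{0,\dots,K_3-1\}$. Define the deterministic rule
\begin{equation}\label{eq:rule}
\widehat{\mb P}=e^{M/2}\Big\{\tfrac12\mb f(M/2)+\sum_{k\ge1}(-1)^k\Pr\{K\ge k\}\re\mb f(M/2+i\pi k)\Big\}.
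\end{equation}

\begin{thm}\label{thm:explicit}
\begin{enumerate}
\item[(i)] The rule \eqref{eq:rule} has size $K_1+K_2+K_3\le2\sqrt{(n+1)M}+3M+3$, and its error is at most $18e^{-M}$ for every birth process.
\item[(ii)] There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $\eps\le1/4$,
\[
c(\sqrt{n\ell}+\ell)\le\Llin(n,\eps)\le C(\sqrt{n\ell}+\ell).
\]
The lower bound holds even if accuracy is required only for Poisson processes.
\end{enumerate}
\end{thm}

\begin{proof}
(i) With all the probabilities in \eqref{eq:rule} replaced by one, the series sums to $\sum_{j\ge0}e^{-jM}\mb P(2j+1)$ \citep{abate1992}. This is within $1.01e^{-M}$ of $\mb P(1)$.

It remains to bound the omitted terms. Replace each node by its conjugate, and rotate the Laplace integral to the ray $\tau=x(1+i\eta)$, $x>0$, where $\eta=M/R$. Put $z=-e^{i\pi\tau}$, so that $|z|=e^{-\pi\eta x}$. We have $\sum_{k\ge1}\Pr\{K<k\}z^k=\E z^{K+1}/(1-z)$, and $|1-z|$ is bounded below on the ray. By Lemma \ref{lem:growth} and $(1+\eta^2)^{(n+1)/2}\le e^{M/2}$, the omitted terms have total norm at most
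\[
e^{M/2}\int_0^\infty e^{M(1-x)/2}\,\frac{|\E z^K|}{|1-z|}\,dx .
\]
For $x\le1/3$ we have $\re z\le-|z|/2$, so $|1+z|\le1\le|1-z|$ and $|\E z^K|\le2^{-K_2}$. This range contributes at most $e^M2^{-3M}/3\le e^{-M}/3$.

For $x\ge1/3$ we have $|z|^{K_1}\le e^{-3\pi M/5}\le e^{-11M/6}$, and the uniform variable supplies a factor of at most $2/(K_3|1-z|)$. This range contributes at most
\[
\frac{2e^{-M}}{K_3}\int_{1/3}^\infty\frac{e^{-M(x-1/3)/2}}{|1-z|^2}\,dx .
\]
Here $|1-z|$ is at least $1-|z|\ge\eta/(1+\eta)$, and also at least the distance from $x$ to the odd integers. The integral of $|1-z|^{-2}$ over an interval of length two is therefore at most $4(1+1/\eta)\le8K_3$. The contribution is at most $16e^{-M}/(1-e^{-M})$. Adding the three errors proves (i).

(ii) The upper bound follows from (i). For the lower bound, take a rule of size $L$ that is accurate for all Poisson processes. Clearly $L\ge1$. Put $h=\lfloor n/2\rfloor$.

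Suppose first that $\eps<2e^{-h/24}$, so that $n=O(\ell)$. The entry $\mb x=\mb0$ gives a real rational function of degree at most $2L$ within $\eps$ of $e^{-\lambda}$ on $[0,\infty)$. By \citet{gonchar1989}, the least such error $E_r>0$ in degree $r$ satisfies $E_r^{1/r}\to1/9.289\ldots$ Hence $L\ge c\ell$ for some $c>0$, which suffices.

Now suppose that $\eps\ge2e^{-h/24}$, so that $\ell\le h$. Use the Poisson process of rate $h$, with probabilities $p_k$. The rule returns $\hat p_k=\re\sum_jw_jh^k/(s_j+h)^{k+1}$. The matrix $\widehat T=[\hat p_{h+i-j}]_{0\le i,j\le h}$ therefore has rank at most $2L$. It is within $\eps$ of $T=[p_{h+i-j}]$ in operator norm.

If $2L+1\ge h/3$ we are done. Otherwise, consider the first $2L+1$ discrete sine vectors on the integers in $[h/3,2h/3]$, extended by zero. Their span contains a unit vector $v$ with $\widehat Tv=0$, and
\[
\sum_j|v_{j+1}-v_j|^2\le\{3\pi(2L+1)/h\}^2 .
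\]
Up to a shift, $Tv$ is a truncation of the convolution $p*v$. The discarded part has norm at most $\sum_{|k-h|>h/3}p_k\le2e^{-h/24}\le\eps$, so $\|p*v\|_2\le2\eps$. The Fourier transform of $p$ has squared modulus $\exp(-h|1-e^{i\theta}|^2)$. Parseval's identity and Jensen's inequality now give
\[
4\eps^2\ge\|p*v\|_2^2\ge\exp\Big(-h\sum_j|v_{j+1}-v_j|^2\Big)\ge\exp\{-9\pi^2(2L+1)^2/h\}.
\]
Since $4\eps^2\le\eps$, we obtain $2L+1\ge\sqrt{h\ell}/(3\pi)$.
\end{proof}

\section{Compartmental models of infectious diseases}\label{sec:epi}

\subsection{Susceptible-infectious-removed model}

Start the SIR model with $s_0$ susceptible and $i_0$ infectious individuals. The numbers of infections and removals form a bivariate birth process with rates
\[
\beta(s_0-x_1)^+(i_0+x_1-x_2)^+\qquad\text{and}\qquad\gamma(i_0+x_1-x_2)^+ .
\]
One might hope that this special form allows a smaller rule. Asymptotically it does not.

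\begin{cor}\label{cor:sir}
Theorems \ref{thm:main} and \ref{thm:explicit}(ii) remain true for $\Llin$ if accuracy is required only for SIR processes, with arbitrary $\beta,\gamma>0$ and arbitrary initial counts.
\end{cor}

\begin{proof}
Only the lower bounds need proof. Take $s_0=i_0=N$, $\beta=\lambda/N^2$ and $\gamma=1/N^2$, and let $N\to\infty$. On $|\mb x|\le n$ the rates converge to those of a Poisson process of rate $\lambda$. The error of a rule is continuous in the rates, so a rule with error at most $\eps$ on SIR processes has the same property on Poisson processes. This settles Theorem \ref{thm:explicit}(ii).

Next consider a sum of $k\le n+1$ independent exponential variables with positive rates. By the gamma--Dirichlet decomposition, it has the law of $G/\Lambda$, where $G$ is Gamma$(k,1)$ and $\Lambda$ is independent of $G$ and lies between the smallest and largest rates. Its survival function is
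\[
S_k(\tau)=\E\sum_{j<k}e^{-\Lambda\tau}(\Lambda\tau)^j/j! .
\]
The corresponding identity for transforms extends analytically to $\mathbb S$, so the rule recovers $S_k(1)$ within $\eps$. In any birth process, $P_{\mb0\mb B}$ is a combination of differences $S_{k+1}-S_k$ over paths, with $k=|\mb B|$, $S_0=0$ and nonnegative coefficients summing to at most one. The case $q_{\mb B}=0$ follows by continuity. The rule thus recovers every such probability within $2\eps$, and its size is at least $\Lad(n,2\eps)$. Apply Theorem \ref{thm:lower}.
\end{proof}

In a population of size $N$ there are at most $2N$ events and $O(N^2)$ states. Rule \eqref{eq:rule} therefore returns the whole distribution, for any rates, in $O(N^{5/2}\sqrt\ell+N^2\ell)$ operations. By comparison, uniformization on this lattice takes order $N^3$ operations at a fixed reproduction number and removal rate.

For a single observed transition, $n$ is the number of infections plus the number of removals. In the Eyam plague data \citep{raggett1982}, the busiest interval has $48$ infections and $41$ removals. With $M=20$, rule \eqref{eq:rule} uses $146$ nodes and has error below $4\times10^{-8}$ at every $(\beta,\gamma)$.

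\subsection{Models with more compartments}

Adding an exposed class gives a trivariate birth process with $n\le3N$, and the cost is $O(N^{7/2}\sqrt\ell+N^3\ell)$. More generally, suppose that there are $d$ types of transition and that each individual visits each compartment at most $\mc U$ times, which is the finite loops assumption of \citet{ho2018}. Then $n\le d\,\mc UN$. For fixed $d$, the cost is $O\{(\mc UN)^d(\sqrt{\mc UN\ell}+\ell)\}$.

\section{Further statistical applications}\label{sec:stat}

\subsection{Gradients for Hamiltonian Monte Carlo}

Suppose that the rates depend smoothly on a parameter $\theta$, with $|\partial_\theta\lambda^{(k)}_{\mb x}|\le G\lambda^{(k)}_{\mb x}$. For $\theta=\log\beta$ or $\theta=\log\gamma$ in the SIR model, $G=1$.

\begin{cor}
Build rule \eqref{eq:rule} with $n+1$ in place of $n$. Then
\[
\|\partial_\theta\widehat{\mb P}-\partial_\theta\mb P(1)\|_1\le18(2n+1)Ge^{-M}.
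\]
\end{cor}

\begin{proof}
Differentiating \eqref{eq:path} multiplies its integrand by a factor of modulus at most $G(k+|\tau|\sum_iq_iv_i)$. With $u=\re\tau$, it follows that
\[
\|\partial_\theta\mb P(\tau)\|_1\le G\Big(\frac{|\tau|}u\Big)^{n+1}\,\E\Big[|\mb X(u)|+\int_0^uq_{\mb X(v)}\,dv\,;\ |\mb X(u)|\le n\Big].
\]
The expectation is at most $2n+1$, because the hazard accumulated up to the $(n+1)$st jump has mean at most $n+1$. The proof of Theorem \ref{thm:explicit}(i) uses only a growth bound of this form and the fact that the transform is a real rational function. It therefore applies to $\partial_\theta\mb P$.
\end{proof}

\subsection{Accuracy of the posterior distribution}

Observe an SIR epidemic in a population of size $N$ at $T$ times after a known initial state. Compute the transition probabilities by a rule with error $\eps$ for $n=2N$, and replace negative values by zero.

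\begin{cor}
For every proper prior, the total variation distance between the exact and the computed posterior has prior predictive expectation at most $(1+\eps)^T-1$.
\end{cor}

\begin{proof}
Let $p_\theta(y)$ and $\hat p_\theta(y)$ be the two likelihoods. A telescoping sum gives $\sum_y|p_\theta(y)-\hat p_\theta(y)|\le(1+\eps)^T-1$ for every $\theta$. For prior $\pi$ and data $y$, the distance between the posteriors is at most $\int|p_\theta(y)-\hat p_\theta(y)|\,d\pi\big/\int p_\theta(y)\,d\pi$. This also holds, for any choice of computed posterior, if its normalizing constant is zero. Multiply by the denominator and sum over $y$.
\end{proof}

\section{Discussion}

We have determined how many transform evaluations are needed to recover the transition probabilities of a birth process. The constant has an informal explanation. Split the $n$ births into two equal groups that last about $\tau$ and $1-\tau$. Randomness in the holding times damps a signal of frequency $y$ by about $\exp[-y^2\{\tau^2+(1-\tau)^2\}/n]$. The region of the $(\tau,y)$ plane where this factor exceeds $\eps$ has area $2\log(1+\sqrt2)\sqrt{2n\ell}$. Each real degree of freedom occupies area $2\pi$, and one complex evaluation supplies two of them. The upper bound integrates over this region by frequency, and the lower bound integrates over it by time.

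Our results have several limits. The lower bounds count transform evaluations, and do not restrict algorithms that use the rates in some other way. The errors are absolute, so relative accuracy $\delta$ for a probability $p$ requires $\eps=\delta p$. We have not analyzed rounding error or run numerical experiments, and the rule of Theorem \ref{thm:upper} may need large $n$ to outperform \eqref{eq:rule}. Finally, when $\ell$ is proportional to $n$, Theorem \ref{thm:explicit} gives the order of $\Llin$ but not its constant. Finding that constant would connect Theorem \ref{thm:main} with the half-line problem solved by \citet{gonchar1989}.

\appendix
\section{Proof of Lemma \ref{lem:rank}}\label{app}

Put $Z=\sqrt{m\ell}$, so that $\ell\ll Z\ll n$. Call a quantity \emph{negligible} if it is $O(e^{-C\ell})$ for every fixed $C$. Anything exponentially small in $Z$ is negligible. All norms of functions are in $L^2(0,\infty)$.

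\paragraph{Step 1: inverting $\mc G$.}
The Mellin transform $\hat\phi(\omega)=\int_0^\infty\tau^{-1/2+i\omega}\phi(\tau)\,d\tau$ is an isometry onto $L^2(\mathbb R,d\omega/2\pi)$. Since $\mc Gc(\tau)=\int g_1(\lambda\tau)c(\lambda)\,d\lambda$,
\[
\widehat{\mc Gc}(\omega)=\frac{\Gamma(m-\frac12+i\omega)}{\Gamma(m)}\,\hat c(-\omega).
\]
In particular, $\mc G$ is bounded. The product formula for the gamma function gives
\[
\Big|\frac{\Gamma(m-\frac12)}{\Gamma(m-\frac12+i\omega)}\Big|^2=\prod_{k\ge0}\Big\{1+\frac{\omega^2}{(m-\frac12+k)^2}\Big\}\le e^{\omega^2/(m-1)},
\]
and $\Gamma(m)\le\sqrt m\,\Gamma(m-\frac12)$. Hence, for fixed $u$, any $\phi$ with $\hat\phi$ supported in $[-uZ,uZ]$ equals $\mc Gc$ for some $c$ with
\begin{equation}\label{eq:cost}
\|c\|\le e^{u^2\ell/2+o(\ell)}\|\phi\|.
\end{equation}

\paragraph{Step 2: localized waves.}
For a fixed interval $I=[a,b]\subset(0,1)$, let
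\[
\chi_I(\tau)=\sqrt{Z/\pi}\int_Ie^{-Z(\tau-v)^2}dv .
\]
Fix $\xi>0$ and $u>b\xi$, and let $\phi(\tau)=\chi_I(\tau)e^{iy\tau}$ with $|y|\le\xi Z$. We claim that the part of $\hat\phi$ outside $[-uZ,uZ]$ has negligible norm, uniformly in $y$.

For $\tau>0$ and small $\theta>0$,
\[
|\phi(\tau e^{\pm i\theta})|\le\sqrt{Z/\pi}\int_I\exp\{Z(-\tau^2\cos2\theta+2\tau v\cos\theta-v^2+\xi\tau\theta)\}\,dv .
\]
The maximum over $\tau$ of the expression in parentheses is
\[
\frac{(v\cos\theta+\xi\theta/2)^2}{\cos2\theta}-v^2\le b\xi\theta+O(\theta^2).
\]
Completing the square therefore gives $\|\phi(e^{\pm i\theta}\,\cdot)\|\le O(Z^{1/4})\exp\{Z(b\xi\theta+O(\theta^2))\}$. By Cauchy's theorem, the Mellin transform of $\phi(e^{\pm i\theta}\,\cdot)$ has modulus $e^{\pm\theta\omega}|\hat\phi(\omega)|$. The part in question thus has norm at most
\[
O(Z^{1/4})\exp\{-Z((u-b\xi)\theta-O(\theta^2))\}.
\]
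A small fixed $\theta$ proves the claim. By Step 1, $\phi$ is within a negligible distance of some $\mc Gc$ satisfying \eqref{eq:cost}.

\paragraph{Step 3: a nearly block diagonal matrix.}
Fix finitely many disjoint intervals $I_k=[a_k,b_k]\subset(0,1)$ and numbers $\xi_k>0$ with
\begin{equation}\label{eq:xi}
\xi_k^2\{b_k^2+(1-a_k)^2\}<2 .
\end{equation}
Choose $u_k>b_k\xi_k$, $u_k'>(1-a_k)\xi_k$ and $\delta>0$ such that $(u_k^2+u_k'^2)/2\le1-\delta$ for all $k$. For integers $j$ with $2\pi|j|/|I_k|\le\xi_kZ$, set
\[
\phi_{kj}(\tau)=|I_k|^{-1/2}\chi_{I_k}(\tau)e^{2\pi ij\tau/|I_k|},\qquad \psi_{kj}(\sigma)=\overline{\phi_{kj}(1-\sigma)} .
\]
The number of pairs $(k,j)$ is $D=(Z/\pi)\sum_k\xi_k|I_k|+O(1)$. Let $A$ be the $D\times D$ matrix with entries
\[
\mc A(\phi_{kj},\psi_{k'j'})=\int_0^1ne^{-nv}\int_0^{1-v}\phi_{kj}(\tau)\overline{\phi_{k'j'}(\tau+v)}\,d\tau\,dv .
\]
It has three properties.

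First, the entries with $k\ne k'$ are negligible. If $v$ exceeds half the gap between $I_k$ and $I_{k'}$, the weight $ne^{-nv}$ is exponentially small in $n$. Otherwise $\tau$ or $\tau+v$ is at least a quarter of the gap away from its interval, and the corresponding cutoff is exponentially small in $Z$.

Second, each diagonal block has operator norm at most one. Indeed, the translates of $\chi_{I_k}\ge0$ by multiples of $|I_k|$ sum to one, so their squares sum to at most one. By periodicity, $\|\sum_jz_j\phi_{kj}\|^2\le\sum_j|z_j|^2$. The same holds for the $\psi_{kj}$, and $\mc A$ has norm at most one.

Third, the diagonal entries tend to one uniformly. They equal
\[
\int_0^1ne^{-nv}e^{-2\pi ijv/|I_k|}\,\frac1{|I_k|}\int_0^{1-v}\chi_{I_k}(\tau)\chi_{I_k}(\tau+v)\,d\tau\,dv,
\]
where $j=O(Z)=o(n)$ and $\chi_{I_k}$ converges in $L^2$ to the indicator of $I_k$.

\paragraph{Step 4: balancing the blocks.}
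Apply Step 2 to $I_k$ and to $1-I_k$. It provides $c_{kj}$ and $c'_{kj}$ such that $\mc Gc_{kj}-\phi_{kj}$ and $\mc Gc'_{kj}-\psi_{kj}$ have negligible norm, and
\[
\|c_{kj}\|\le e^{u_k^2\ell/2+o(\ell)},\qquad\|c_{kj}'\|\le e^{u_k'^2\ell/2+o(\ell)} .
\]
The product of these bounds can exceed $e^\ell$ for indices from different blocks. We correct this by a diagonal similarity. Define
\[
X_{kj,k'j'}=e^{(u_{k'}^2-u_k^2)\ell/2}\,\mc R(c_{kj},c'_{k'j'}),
\]
so that $\operatorname{rank}X\le\operatorname{rank}\mc R$. The scaling factors are $e^{O(\ell)}$, so they preserve negligibility, and they equal one on the diagonal blocks. By \eqref{eq:approx}, each entry of $X$ differs from the corresponding entry of the block diagonal part of $A$ by a negligible amount plus at most
\[
\exp\{-\ell+(u_{k'}^2+u_{k'}'^2)\ell/2+o(\ell)\}\le e^{-\delta\ell+o(\ell)} .
\]
Since $D=e^{o(\ell)}$, Step 3 gives $\|X\|\le1+o(1)$ and $\operatorname{tr}X=(1+o(1))D$. Hence
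\[
\operatorname{rank}\mc R\ge|\operatorname{tr}X|/\|X\|\ge(1-o(1))D .
\]
Subject to \eqref{eq:xi}, the sum $\sum_k\xi_k|I_k|$ can be made arbitrarily close to
\[
\int_0^1\sqrt{\frac2{\tau^2+(1-\tau)^2}}\,d\tau=2\log(1+\sqrt2).
\]
Because $Z\sim\sqrt{n\ell/2}$, the lemma follows. \qed

\end{document}
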